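# Exact Connectivity Conditions for Consensus in Nonlinear Multi-Agent Systems with Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which switching directed topologies force asymptotic consensus in three classes of nonlinear multi-agent systems, assuming neither uniform convergence nor reciprocal links. The systems switch among finitely many time-invariant vector fields, dwell times are bounded above and below, and consensus refers to solutions that stay in a compact set. The first two classes have a symmetric pairwise Lyapunov function that satisfies a twist condition and remains valid when an isolated agent is added. They contain the strictly convex protocols. For continuous fields with solutions unique in both time directions, all such systems reach consensus if and only if the following holds: in arbitrarily late time windows, and for every spanning forest of the time-expanded graph, any two agents can be traced back to a common ancestor with a bounded number of moves outside the forest. For locally Lipschitz fields, the exact condition has random walks of bounded rate in place of forests. The third class has a Lyapunov function of a single agent. There the exact condition is uniform strong connectivity after the intervals without links are deleted.

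## 1 Introduction

Networks of agents that must agree on a common state while their links come and go have been studied intensively for more than two decades [1]. The basic question is how much connectivity agreement requires.

For convergence that is uniform in the initial time, the answer is known. Moreau [2], in discrete time, and Lin, Francis and Maggiore [3], in continuous time, considered agents that move strictly into the convex hull of their neighbors. Such agents agree uniformly if and only if the topology is uniformly quasi-strongly connected. Thunberg and Hu [4] (see also [5]) replaced convexity by two Lyapunov conditions. A function of one agent gives consensus under uniform strong connectivity. A function of two agents gives uniform consensus exactly under uniform quasi-strong connectivity. Their paper ends by observing that the necessity argument excludes only uniform convergence. It does not say on which topologies the agents converge at all.

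That question is harder. Connectivity of every tail of the graph sequence suffices for bidirectional links [2, 6], but not for directed ones [2, 7]. For linear systems, bidirectionality has been relaxed to cut balance [8], to reciprocity over time [9], and to models with a coordinator [10]. Slowly growing connectivity windows are treated in [11]. Exact criteria are known for doubly stochastic chains and for related classes with a balance property [12, 13]. We know of no exact criterion for nonlinear systems on general directed topologies, even under convexity.

This paper gives exact criteria for both kinds of Lyapunov function, under two additional hypotheses in the pairwise case. In that case, let an adversary assign to each agent, in each switching interval, one of the agents that influence it as a parent. The topology forces consensus precisely when any two lines of ancestry can be made to meet by overruling the adversary a bounded number of times. This is the criterion for continuous fields with unique solutions. For Lipschitz fields, the adversary can only choose the bounded jump rates of a random walk. In both cases, a topology on which some system fails already carries a failing scalar convex system. Replacing convexity by such a pairwise function therefore costs no connectivity.

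A function of one agent behaves differently. We show that the uniform strong connectivity assumed in [4] is necessary even for non-uniform convergence, apart from intervals in which there are no links. In particular, the theorem on bidirectional links fails for this class.

We also give examples. They recover known conditions, show that only groups of at most half the agents need to reciprocate, and separate the linear, Lipschitz and continuous classes.

Three ingredients come from earlier work. The duality between linear consensus and backward random walks is classical; see [13]. Lemma 12 adapts an argument of [4]. The combination of a twist condition with Rademacher's theorem is standard in optimal transport [14].

## 2 Preliminaries

### 2.1 Dynamics

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *topology* consists of digraphs $\mathcal G_0,\mathcal G_1,\dots$ on $\mathcal V$ and times $0=\tau_0<\tau_1<\cdots$ with
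$$0<\tau_D\le\tau_{k+1}-\tau_k\le\tau_U<\infty .$$
The graph $\mathcal G_k$ is in force during *step* $k$, the interval $[\tau_k,\tau_{k+1})$. Consecutive graphs may coincide.

The neighbor set $\mathcal N_i^k$ consists of $i$ and all $j$ with an edge from $j$ to $i$ in $\mathcal G_k$. We then say that $i$ *listens to* $j$. A step is *idle* if $\mathcal N_i^k=\{i\}$ for all $i$, and *active* otherwise. Agent $i$ is *in local agreement* if $x_j=x_i$ for all $j\in\mathcal N_i^k$.

**Definition 1.** A *system* on the topology is an equation
$$\dot x_i=f_i^k(x),\qquad t\in[\tau_k,\tau_{k+1}),\quad x_i\in X,$$
where $X\subset\mathbb R^m$ is open and the $f^k$ belong to a finite family of continuous vector fields on $X^n$. The component $f_i^k$ depends only on the states in $\mathcal N_i^k$ and vanishes when $i$ is in local agreement.

The system is *well posed* if each field has unique solutions forward and backward in time. It is *Lipschitz* if each field is locally Lipschitz. It *reaches consensus* if $x_i(t)-x_j(t)\to0$ for all $i,j$ along every solution on $[0,\infty)$ that stays in a compact subset of $X^n$.

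As in [3, 4], two steps with the same graph may use different fields.

### 2.2 Connectivity

Let $\mathcal R_i^k$ be the set of agents, including $i$, that have a directed path to $i$ in $\mathcal G_k$. When discussing paths we write "time $k$" for $\tau_k$. A *backward path* from time $t$ to time $s$ is a sequence $i_t,i_{t-1},\dots,i_s$ with $i_k\in\mathcal R^k_{i_{k+1}}$.

A *forest* assigns to every $i$ and $k$ a parent in $\mathcal R_i^k$. A move of a backward path to an agent other than the parent is a *detour*. Staying in place is a detour whenever the parent is another agent.

**Definition 2.** The topology is *strongly coalescent* if there is $N$ such that for every $s$ there is $t>s$ with the following property. For every forest, any two agents at time $t$ have backward paths, with at most $N$ detours each, that end at the same agent at time $s$.

For $0<K<\infty$, a *$K$-routing* is a sequence of stochastic matrices $P_k$, where $P_k$ is the transition matrix over step $k$ of a linear system
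$$\dot y_i=\sum_{j\in\mathcal N_i^k}a_{ij}(t)(y_j-y_i),\qquad 0\le a_{ij}(t)\le K, \tag{1}$$
with measurable weights. Zero weights are allowed.

A walker at agent $i$ at time $k+1$ moves to $j$ at time $k$ with probability $P_k(i,j)$. Instead of making this random move, it may spend a detour and choose any $j\in\mathcal R_i^k$. Fix $s$ and $S\subset\mathcal V$. Let $\pi_\ell^S(i,k)$ be the largest probability of reaching $S$ at time $s$, from $i$ at time $k$, with at most $\ell$ detours. Thus $\pi_\ell^S(\cdot,s)=\mathbf 1_S$ for $\ell\ge0$, and
$$\pi_\ell^S(i,k+1)=\max\Big\{\sum_jP_k(i,j)\,\pi_\ell^S(j,k),\ \max_{j\in\mathcal R_i^k}\pi_{\ell-1}^S(j,k)\Big\},\qquad \pi_{-1}^S=0. \tag{2}$$

**Definition 3.** The topology is *$K$-coalescent* if there is $N\ge1$ such that for every $s$ there is $t>s$ for which every $K$-routing and every $S\subset\mathcal V$ satisfy
$$\min_i\pi_N^S(i,t)\ge\frac1N\qquad\text{or}\qquad\min_i\pi_N^{S^c}(i,t)\ge\frac1N. \tag{3}$$
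It is *coalescent* if it is $K$-coalescent for every finite $K$.

We regard a forest as a sequence of $0$–$1$ stochastic matrices and call it an *$\infty$-routing*. Then $\infty$-coalescent means strongly coalescent. Indeed, for a forest all probabilities are $0$ or $1$. If (3) fails, one agent reaches only $S$ and another only $S^c$, so they cannot meet. If two agents cannot meet, (3) fails for the set $S$ reached by the first.

### 2.3 Lyapunov functions

The first assumption is the single-agent condition of [4].

**Assumption 4.** There is $V\in C^1(X)$ such that, whenever agent $i$ is not in local agreement,
$$V(x_i)=\max_{j\in\mathcal N_i^k}V(x_j)\quad\Longrightarrow\quad\nabla V(x_i)f_i^k(x)<0 .$$

**Assumption 5.** There is a symmetric $C^1$ function $W:X\times X\to[0,\infty)$, vanishing exactly on the diagonal, with the following properties.

1. Let $p\in X$, and suppose that agent $i$ is not in local agreement. If $W(x_i,p)\ge W(y,z)$ for all $y,z\in\{p\}\cup\{x_j:j\in\mathcal N_i^k\}$, then $\nabla_1W(x_i,p)f_i^k(x)<0$.
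2. (Twist.) For every $p\in X$, the map $y\mapsto\nabla_2W(y,p)$ is injective.

Property 1 is the pairwise condition of [4], imposed on $X^{n+1}$ after adding an isolated agent at rest at $p$. The added agent is no extra requirement when the same $W$ serves networks of every size.

We use three standard facts.

- A maximum of finitely many $C^1$ functions of time is nonincreasing if those attaining it have nonpositive derivatives [3].
- (Kamke [15].) Let $F$ be continuous, with $F_i$ nondecreasing in $x_j$ for $j\ne i$, and let $\dot x=F(x)$ have unique solutions. Then $\dot y\le F(y)$ and $y(0)\le x(0)$ imply $y(t)\le x(t)$ for $t\ge0$.
- (Osgood [15].) A field with modulus of continuity $\omega$ has unique solutions if $\int_0dr/\omega(r)=\infty$.

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the maximum norm.

## 3 Main results

A *scalar test system* has $X=\mathbb R$ and is built from one continuous nondecreasing function $g$ with $rg(r)>0$ for $r\neq0$. In each step, each agent uses one of the two laws
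$$\dot x_i=\sum_{j\in\mathcal N_i^k}g(x_j-x_i)\quad\text{(up)},\qquad\quad \dot x_i=-\sum_{j\in\mathcal N_i^k}g(x_i-x_j)\quad\text{(down)}. \tag{4}$$

**Theorem 6.** *For any topology, the following are equivalent.*

1. *The topology is coalescent.*
2. *Every Lipschitz system on it that satisfies Assumption 5 reaches consensus.*
3. *Every Lipschitz scalar test system on it reaches consensus.*

**Theorem 7.** *For any topology, the following are equivalent.*

1. *The topology is strongly coalescent.*
2. *Every well-posed system on it that satisfies Assumption 5 reaches consensus.*
3. *Every well-posed scalar test system on it reaches consensus.*

In both theorems, the proof shows that under statement 1 the states converge to a common point.

**Theorem 8.** *For any topology, the following are equivalent.*

1. *Infinitely many steps are active, and there is $T$ such that the graphs of any $T$ successive active steps have a strongly connected union.*
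2. *Every well-posed system on it that satisfies Assumption 4 reaches consensus.*
3. *Every Lipschitz system on it with $m\le3$ that satisfies Assumption 4 reaches consensus.*

**Remark 9.** The theorems concern classes of systems. A particular system may converge on a topology that fails the criterion. The counterexamples use several fields for one graph and need not be $C^1$, so we claim no necessity for classes that exclude these features. We do not know whether the twist condition or the added agent can be dropped from Assumption 5.

Call a system *strictly convex* if, as in [3], $f_i^k(x)$ lies in the relative interior of the tangent cone at $x_i$ to the convex hull of $\{x_j:j\in\mathcal N_i^k\}$.

**Corollary 10.** *All strictly convex Lipschitz systems on a topology reach consensus if and only if it is coalescent. All strictly convex well-posed systems do so if and only if it is strongly coalescent.*

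*Proof.* Scalar test systems are strictly convex. Strictly convex systems satisfy Assumption 5 with $W(y,z)=|y-z|^2$, because $|x_j-p|\le|x_i-p|$ and $x_j\ne x_i$ imply $(x_i-p)^T(x_j-x_i)<0$. So the strictly convex class lies between the classes in statements 2 and 3. ∎

## 4 Examples and interpretations

### 4.1 Agents on a manifold

Let $X$ be a strongly convex open ball in a Riemannian manifold, written in a chart. Suppose that the squared distance $W$ is smooth on $X\times X$ and strictly convex along geodesics in each variable. The rotations in $SO(3)$ by less than $\pi/2$ are an example. Consider
$$f_i^k(x)=\sum_{j\in\mathcal N_i^k}c_{ij}^k(x_i,x_j)\log_{x_i}x_j ,$$
with gains that are positive off the diagonal. Strict convexity gives property 1 of Assumption 5, and $\nabla_2W(y,p)=-2\log_py$ gives property 2. The gains may be unequal and may vanish to any order on the diagonal.

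### 4.2 Uniform connectivity and reciprocity

Suppose that every $T$ successive graphs have a quasi-strongly connected union, that is, one with a root. Follow the sets reached by backward paths from two agents. While these sets are disjoint, one of them grows in every $T$ steps. So the topology is strongly coalescent with $N=(n-1)T$.

The next condition allows connectivity windows of unbounded length.

**Proposition 11.** *Suppose that the edges occurring infinitely often form a quasi-strongly connected graph. Suppose also that the steps can be divided into finite consecutive blocks, each with at most $b$ active steps, such that in the union graph of each block every set of at most $n/2$ agents with an outgoing edge has an incoming edge. Then the topology is strongly coalescent with $N=b\lfloor n/2\rfloor$.*

Bidirectionality, cut balance [8] and reciprocity over time [9] require this of sets of every size.

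*Proof.* Paths that have met can be continued along the forest. We may therefore assume that $s$ is a block boundary after which only recurrent edges occur. The set $C$ of roots of the recurrent graph has no incoming edge, and it has an outgoing edge unless $C=\mathcal V$. Hence $|C|>n/2$. Choose a block boundary $t$ such that every agent at time $t$ has backward paths to all of $C$ at time $s$.

Fix a forest and an agent at time $t$. At a block boundary, let $A$ be the set reached by its backward paths, and let $A_\ell$ be the set reached with at most $b\ell$ detours. We claim that
$$|A_\ell|\ge\min\{\ell+1,|A|\},\qquad 0\le\ell\le n/2 .$$
This holds at time $t$, and it always holds for $\ell=0$. Cross one block backward, mark the new sets by primes, and let $\ell\ge1$.

Any path across the block has at most $b$ detours. Thus $A_\ell'=A'$ if $A_{\ell-1}=A$. Otherwise $|A_{\ell-1}|\ge\ell$, and $A'_\ell$ contains $A_{\ell-1}$ together with its neighbors in the union graph. This proves the claim unless $A_{\ell-1}$ has exactly $\ell$ elements and no incoming edge. In that case it has no outgoing edge. The set $A_\ell$ contains an agent outside $A_{\ell-1}$, and the forest path of that agent stays outside. So again $|A'_\ell|\ge\ell+1$.

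At time $s$, every agent has thus reached more than half of $\mathcal V$ with at most $N$ detours. Any two such sets intersect. ∎

For instance, take three agents. In round $\nu$, use the undirected edge $\{1,2\}$ for $\nu$ steps and then $\{2,3\}$ for one step. Every well-posed system satisfying Assumption 5 reaches consensus. By Theorem 8, some Lipschitz system satisfying Assumption 4 does not.

### 4.3 Lipschitz versus continuous fields

Take three agents and steps of unit length. In round $\nu$, let $(a,b)=(1,2)$ if $\nu$ is odd and $(a,b)=(2,1)$ if $\nu$ is even. Agent $b$ listens to $3$ for one step and then to $a$ for $T_\nu$ steps. There are no other edges. We claim that
$$\text{strongly coalescent}\iff\liminf_\nu T_\nu<\infty,$$
$$K\text{-coalescent}\iff\sum_\nu e^{-KT_\nu}=\infty .$$

A backward path starting at $a$ enters the preceding round in the role of $b$. It can reach $3$ only by remaining at $b$ through all $T_\nu$ steps of some round. In the forest that sends $b$ to $a$, this costs $T_\nu$ detours. Conversely, in every forest, $T_\nu+1$ detours bring any agent to $3$ from the end of the first step of round $\nu+1$. This proves the first equivalence.

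Under any $K$-routing, a walker at $b$ remains there through the $T_\nu$ steps with probability at least $e^{-KT_\nu}$. One detour then takes it to $3$. So divergence of the series gives (3) with $N=2$. If the series converges, put weight $K$ on the edges between $1$ and $2$ and weight $0$ on the others. A walker starting at $a$ with $N$ detours reaches $3$ with probability at most $\sum e^{-K(T_\nu-N)}$, summed over the rounds after time $s$. This is below $1/N$ for large $s$, so (3) fails for $S=\{3\}$.

Thus, if $T_\nu\to\infty$ and $T_\nu=o(\log\nu)$, all strictly convex Lipschitz systems reach consensus, but some strictly convex well-posed system does not.

### 4.4 Linear versus Lipschitz fields

This topology is of the kind used in [2, 7]. Steps again have unit length. In round $\nu$, agent $2$ listens to $3$ for one step and to $1$ for $T_\nu$ steps. Then $1$ listens to $2$ for one step. Let $T_\nu\to\infty$ and $T_\nu=o(\log\nu)$.

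Consider (1) with weights in $[\kappa,K]$, where $\kappa>0$. In round $\nu$, its walker reaches $3$ with probability at least $(1-e^{-\kappa})^2e^{-KT_\nu}$. These numbers have infinite sum, so every such linear system reaches consensus.

Now use weight $1$ when $2$ listens to $1$, and weight $0$ otherwise. A walker can leave agent $1$ only by a detour, and each attempt reaches $3$ with probability at most $e^{N-T_\nu}$. There are at most $N$ attempts, so the topology is not $1$-coalescent. By Theorem 6, some Lipschitz scalar test system fails. Testing linear protocols therefore does not settle the nonlinear question.

## 5 Proofs

Lemmas 12–15 turn a solution that does not converge into a routing that violates (3). Lemmas 16–18 turn the failure of (3) into a scalar counterexample.

**Lemma 12.** *In a well-posed system, let $\dot\xi=f^k(\xi)$ on $[0,\tau]$, where $\tau>0$. Let $U\in C^1(X)$ satisfy $U(\xi_j(t))\le\lambda$ for all $j,t$. Suppose that at time $\tau$ every agent $j$ with $U(\xi_j)=\lambda$ is in local agreement or has $\nabla U(\xi_j)f_j^k(\xi)<0$. If $U(\xi_i(\tau))=\lambda$, then $\xi_j(t)=\xi_i(\tau)$ for all $j\in\mathcal R_i^k$ and $t\in[0,\tau]$.*

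*Proof.* A negative derivative at $\tau$ would give a value above $\lambda$ just before $\tau$. So every agent at level $\lambda$ at time $\tau$ is in local agreement. By induction along paths, all agents of $\mathcal R_i^k$ are then at $\xi_i(\tau)$.

These agents form an autonomous subsystem, which is at an equilibrium. Its solutions are unique, since by Peano's theorem each extends locally to a solution of the full system. Hence it was at that equilibrium throughout. ∎

In the next two lemmas, $x$ is a solution in a compact set of a well-posed system that satisfies Assumption 5. Let $\Omega\subset X$ be the compact set of all limit points of all agents as $t\to\infty$. Property 1, applied to both members of a maximizing pair, shows that
$$M(t)=\max_{i,j}W(x_i(t),x_j(t))$$
decreases to a limit $M_\infty$. Put $h(p)=\max_{y\in\Omega}W(y,p)$. We say that $q\in\Omega$ is *exposed by* $p\in X$ if $h(p)>M_\infty$ and $q$ is the only maximizer of $W(\cdot,p)$ on $\Omega$.

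**Lemma 13.** *If $\Omega$ has more than one point, it has at least two exposed points.*

*Proof.* Let $\Delta=\max_{\Omega\times\Omega}W$. Then $\Delta>0$ and $\Delta\ge M_\infty$. Take $y,p_0\in\Omega$ with $W(y,p_0)=\Delta$. The twist condition gives $\nabla_2W(y,p_0)\ne\nabla_2W(p_0,p_0)=0$. So $p_0$ is in the closure of the open set $\{h>\Delta\}$.

The function $h$ is locally Lipschitz, hence differentiable almost everywhere. At a point $p$ of differentiability, every maximizer $q$ satisfies $\nabla_2W(q,p)=\nabla h(p)$, so the maximizer is unique. Letting such $p$ tend to $p_0$ within $\{h>\Delta\}$, we obtain exposed points $q$ with $W(q,p_0)$ arbitrarily close to $\Delta$.

If there were only one exposed point $q$, then $W(q,p_0)=\Delta$. The same argument with $q$ in place of $p_0$ would give $W(q,q)=\Delta$, which is false. ∎

**Lemma 14.** *Let $q$ be exposed and let $r>0$ be small. There are locally Lipschitz functions $v_i(t)\ge0$ with the following properties for large $t$ and $k$.*

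- *(a) If $v_i(t)>0$, then $|x_i(t)-q|<r$.*
- *(b) $\max_iv_i(t)$ decreases to $1$, and $v_i(\tau_{k+1})\le\max_{j\in\mathcal R_i^k}v_j(\tau_k)$.*
- *(c) For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $k$, $v_i(\tau_{k+1})\ge1-\delta$ implies $v_j(\tau_k)\ge1-\varepsilon$ for all $j\in\mathcal R_i^k$.*
- *(d) If the system is Lipschitz, there is $K$ such that $\dot v_i\le K\big(\max_{j\in\mathcal N_i^k}v_j-v_i\big)$ almost everywhere.*

*Proof.* Let $p$ expose $q$. By symmetry and twist, $\nabla_1W(q,p)\ne0$. For small $r$, the closed ball $\bar B(q,2r)$ lies in $X$, and there is a vector $e$ with $\nabla_1W(y,p)e\ge1$ on that ball. Choose $c\in(M_\infty,h(p))$ such that $W(\cdot,p)<c$ on $\Omega\setminus B(q,r)$. Set
$$u_i=W(x_i,p),\qquad v_i=\frac{(u_i-c)^+}{h(p)-c}.$$
Property (a) follows from the definition of $\Omega$. From now on, let $t$ be so large that (a) holds and $M(t)\le(M_\infty+c)/2$.

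For (b), let $R$ be $\mathcal R_i^k$ or $\mathcal V$. The set $R$ contains the neighbors of its members. By property 1, $\max\{c,\max_{j\in R}u_j\}$ is nonincreasing during step $k$. Also $\limsup_{t\to\infty}\max_ju_j=h(p)$. This gives (b).

Suppose that (c) fails for some $\varepsilon$. Take violations with $\delta\to0$ and $k\to\infty$. Along a subsequence, the graph, the field, $i$ and $j$ are fixed and the step lengths converge to some $\tau>0$. By Arzelà–Ascoli, we may assume that the pieces of $x$ converge to a solution $\xi:[0,\tau]\to\Omega^n$. Then $\xi_i(\tau)=q$ and $\xi_j(0)\ne q$. All values of $W$ between agents of $\xi$ are at most $M_\infty<h(p)$. So Lemma 12 applies with $U=W(\cdot,p)$ and $\lambda=h(p)$, and gives a contradiction.

For (d), note that $\dot v_i=0$ almost everywhere on $\{v_i=0\}$. Suppose that $u_i>c$, and let $\gamma=\max_{j\in\mathcal N_i^k}u_j-u_i$. Form $x'$ from $x$ by replacing $x_j$ with $x_j-\gamma e$ for each neighbor with $u_j>u_i$. These neighbors lie in $B(q,r)$.

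If $\gamma$ is below a fixed small $\gamma_0$, then $W(x_j',p)\le u_i$ and $W(x_j',x_l')\le c$ for all neighbors $j,l$. Hence $\nabla_1W(x_i,p)f_i^k(x')\le0$, and the Lipschitz property gives $\dot u_i\le K\gamma$. If $\gamma\ge\gamma_0$, the same bound holds after enlarging $K$, because $\dot u_i$ is bounded. ∎

**Lemma 15.** *Let $v$ be as in Lemma 14, and let a routing satisfy $v(\tau_{k+1})\le P_kv(\tau_k)$ for large $k$. For every $N\ge1$ and all large $s$, the following holds. If $v(\tau_s)$ vanishes on $S$, then $\min_i\pi_N^S(i,t)<1/N$ for all $t\ge s$.*

*Proof.* Put $\varepsilon=1/(2N^2)$ and $\delta_0=1$. For $\ell=1,\dots,N$, let $\delta_\ell\le\delta_{\ell-1}$ be given by Lemma 14(c) for the tolerance $\varepsilon\delta_{\ell-1}/2$. Take $s$ so large that these implications and the routing inequality hold for $k\ge s$, and that
$$\mu:=\max_iv_i(\tau_s)\le1+\varepsilon\delta_N/2 .$$
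Let $d_i(k)=\mu-v_i(\tau_k)\ge0$, so that $d(k+1)\ge P_kd(k)$. We show by induction on $k$ that
$$\pi_\ell^S(i,k)\le\ell\varepsilon+d_i(k)/\delta_\ell,\qquad 0\le\ell\le N. \tag{5}$$

This holds for $k=s$, since $d(s)\ge1$ on $S$. The first term in (2) satisfies the bound at time $k+1$ because $d(k+1)\ge P_kd(k)$.

For the second term, let $\ell\ge1$. If $d_i(k+1)\ge\delta_\ell$, the bound is trivial. Otherwise $v_i(\tau_{k+1})\ge1-\delta_\ell$. Then $d_j(k)\le\varepsilon\delta_{\ell-1}$ for every $j\in\mathcal R_i^k$, and the induction hypothesis gives $\pi_{\ell-1}^S(j,k)\le\ell\varepsilon$. This proves (5).

At time $t$, some agent has $v_i\ge1$. For this agent, (5) gives $\pi_N^S(i,t)\le(N+\tfrac12)\varepsilon<1/N$. ∎

We turn to necessity. For $K<\infty$, let $\Phi_k$ be the flow map over step $k$ of
$$\dot y_i=K\sum_{j\in\mathcal N_i^k}(y_j-y_i)^+ .$$
For $K=\infty$, let $(\Phi_ky)_i=\max_{j\in\mathcal R_i^k}y_j$. In both cases $\Phi_k$ is continuous, and $P_ky\le\Phi_ky$ for every $K$-routing. For finite $K$, this inequality follows from Kamke's theorem.

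An *$\eta$-barrier* is a pair of sequences $u(k),w(k)\in[0,1]^n$, defined for all $k\ge s$, such that for both $v=u$ and $v=w$:

- (B1) $v(k+1)\le\Phi_kv(k)$;
- (B2) $v_i(k+1)\le v_j(k)+\eta$ for all $j\in\mathcal R_i^k$;
- (B3) $u_i(k+1)\,w_j(k+1)=0$ whenever $\mathcal R_i^k\cap\mathcal R_j^k\ne\emptyset$;
- (B4) $\max_iv_i(k)\ge1-2\eta$.

**Lemma 16.** *Let $K\in(0,\infty]$. If the topology is not $K$-coalescent, then $\eta$-barriers exist for arbitrarily small $\eta>0$.*

*Proof.* Fix $N$ and put $\eta=2/N$. There is $s$ such that, for every $t>s$, some routing and some $S$ violate (3). Fix such $t$, routing and $S$. For $s\le k\le t$, define
$$\bar u_i(k)=1-\eta\sum_{\ell=0}^{N-1}\pi_\ell^S(i,k),\qquad \bar w_i(k)=1-\eta\sum_{\ell=0}^{N-1}\pi_\ell^{S^c}(i,k),$$
and put $u=(\bar u-\eta)^+$, $w=(\bar w-\eta)^+$. We check the conditions for $u$; those for $w$ are symmetric.

The first term in (2) gives $\bar u(k+1)\le P_k\bar u(k)$. Hence $u(k+1)\le P_ku(k)$, which implies (B1).

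The second term gives $\pi^S_\ell(i,k+1)\ge\pi^S_{\ell-1}(j,k)$ for $j\in\mathcal R_i^k$. Summing over $\ell$ yields $\bar u_i(k+1)\le\bar u_j(k)+\eta$, which implies (B2).

The last inequality also shows that $u_i(k+1)>0$ forces $\bar u(k)>0$ on $\mathcal R_i^k$. The probabilities increase with $\ell$, and $\pi_0^S+\pi_0^{S^c}=1$, so $\bar u+\bar w\le0$. This gives (B3).

The failure of (3) gives (B4) at time $t$. It then holds at earlier times because $u(k+1)\le P_ku(k)$.

The four conditions are closed and do not mention the routing. A pointwise limit along a subsequence $t\to\infty$ is therefore an $\eta$-barrier. ∎

**Lemma 17.** *Let $\rho_\nu$ and $\varepsilon_\nu$ be positive sequences with $\rho_\nu\to0$, and let $c>0$.*

- *(a) There is a nondecreasing Lipschitz function $\phi:[0,\infty)\to[0,1]$, vanishing exactly at $0$, with $\phi(\rho_\nu)\le\varepsilon_\nu$ for all $\nu$.*
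- *(b) If $\rho_\nu\le1$ for all $\nu$, there is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$, vanishing exactly at $0$, with*
$$\int_0^1\frac{dr}{\omega(r)}=\infty,\qquad\int_{\varepsilon_\nu}^{\rho_\nu}\frac{dr}{\omega(r)}\le3c\quad\text{for all }\nu .$$

*Proof.* For (a), take
$$\phi(r)=\int_0^{\min\{r,1\}}\min\big(\{1\}\cup\{\varepsilon_\nu:\rho_\nu\ge\sigma\}\big)\,d\sigma .$$

For (b), start with $r_0=1$. Given $r_\ell$, choose $a_\ell\in(0,r_\ell/2]$ so small that $K_\ell=r_\ell/(ca_\ell)$ exceeds all earlier $K_{\ell'}$, and that $a_\ell\le\varepsilon_\nu$ for the finitely many $\nu$ with $\rho_\nu>r_\ell$. Put $r_{\ell+1}=a_\ell e^{-cK_\ell}$ and
$$\omega(r)=\sup_\ell\min\{K_\ell r,\ r_\ell/c\}.$$
This function is nondecreasing and subadditive, and it tends to $0$ at $0$ because $r_\ell\to0$. Hence it is continuous.

On $[a_\ell,r_\ell]$ we have $\omega\ge r_\ell/c$, so the integral of $1/\omega$ there is at most $c$. On $[r_{\ell+1},a_\ell]$ we have $\omega(r)=K_\ell r$, so the integral there equals $c$. This gives divergence at $0$. Finally, if $r_{\ell+1}<\rho_\nu\le r_\ell$, then $\varepsilon_\nu\ge a_{\ell+1}$, and the integral over $[a_{\ell+1},r_\ell]$ is at most $3c$. ∎

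**Lemma 18.** *Let $K\in(0,\infty]$. If $\eta$-barriers exist for arbitrarily small $\eta>0$, then some well-posed scalar test system does not reach consensus. If $K<\infty$, the system can be taken Lipschitz.*

*Proof.* **Part 1: joining the barriers.** Take $\eta_\nu$-barriers $z^\nu=(u^\nu,w^\nu)$, starting at times $s_\nu$, with $\eta_\nu\le1/16$ and $\eta_\nu\to0$. By a diagonal argument, there is one infinite set of times along which every $z^\nu(k)$ converges, say to $\zeta^\nu$. After passing to a subsequence in $\nu$, we have $\|\zeta^{\nu+1}-\zeta^\nu\|<2^{-\nu}/16$ for $\nu\ge1$. We can therefore choose $k_1<k_2<\cdots$ with $k_\nu>s_\nu$ and
$$\|z^{\nu+1}(k_{\nu+1})-z^\nu(k_{\nu+1})\|\le2^{-\nu}/16. \tag{6}$$
Barrier $\nu$ will be used in the steps $k_\nu\le k<k_{\nu+1}$. Choose $\varepsilon_\nu>0$ with
$$n(1+\tau_U)(k_{\nu+1}-k_\nu)\,\varepsilon_\nu\le2^{-\nu}/16. \tag{7}$$

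**Part 2: the system.** If $K<\infty$, put $\omega(r)=Kr$. The transition matrices of (1) with all weights equal to $K$ satisfy $P_k(i,j)\ge\theta$ for all $j\in\mathcal R_i^k$, where $\theta>0$ does not depend on $k$. Put $\rho_\nu=\eta_\nu/\theta$.

If $K=\infty$, put $\rho_\nu=\eta_\nu$ and take $\omega$ from Lemma 17(b) with $c=\tau_D/(3n)$.

In both cases, take $\phi$ from Lemma 17(a) and define
$$g(r)=\omega(r),\qquad g(-r)=-\phi(r)\qquad(r\ge0).$$
In a step $k$ that belongs to barrier $\nu$, an agent uses the up law in (4) if it lies in $\mathcal R_i^k$ for some $i$ with $u^\nu_i(k+1)>0$. All other agents use the down law.

For finite $K$, this system is Lipschitz. For $K=\infty$, we have $|g(a)-g(b)|\le\omega(|a-b|)+|a-b|$ and $\omega(r)\ge K_0r$ near $0$, so it is well posed by Osgood's theorem. In both cases, solutions exist for all times in both directions, and $[0,1]^n$ is forward invariant. Let $x$ be the solution with $x(\tau_{k_1})=u^1(k_1)$. By (B3), $1-x(\tau_{k_1})\ge w^1(k_1)$.

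**Part 3: one step.** Drop the index $\nu$. We show that, for $e\ge0$,
$$x(\tau_k)\ge u(k)-e\quad\Longrightarrow\quad x(\tau_{k+1})\ge u(k+1)-e-n(1+\tau_U)\varepsilon. \tag{8}$$
Only coordinates with $u_i(k+1)>0$ need attention. Fix one, and let $R=\mathcal R_i^k$ and $b=\min_{j\in R}u_j(k)$. Let $y$ solve
$$\dot y_j=\sum_{l\in\mathcal N_j^k}\omega\big((y_l-y_j)^+\big),\qquad y_j(\tau_k)=\min\{u_j(k),\,b+\rho\},\qquad j\in R .$$
Its coordinates are nondecreasing and stay in $[b,b+\rho]$. All agents of $R$ use the up law, for which $y(t)-e-n\phi(\rho)(t-\tau_k)$ is a subsolution. By Kamke's theorem,
$$x_i(\tau_{k+1})\ge y_i(\tau_{k+1})-e-n\tau_U\varepsilon .$$
It remains to show that $y_i(\tau_{k+1})\ge u_i(k+1)-n\varepsilon$.

Let $K<\infty$. If no initial value was truncated, then $y_i(\tau_{k+1})=(\Phi_ku(k))_i$, and (B1) applies. Otherwise some initial value equals $b+\rho$. Comparison with the linear system with all weights $K$ gives $y_i(\tau_{k+1})\ge b+\theta\rho=b+\eta$, and (B2) applies.

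Let $K=\infty$. By (B1) and (B2), the largest initial value is at least $u_i(k+1)$. Suppose that a neighbor of $j$ has reached a level $a$. While $a-y_j$ is positive, it decreases at rate at least $\omega(a-y_j)$. By Lemma 17(b), it is at most $\varepsilon$ after a further time $\tau_D/n$. Apply this successively along a path of fewer than $n$ edges from a maximizing agent to $i$. This proves (8).

By (B3), all agents of $\mathcal R_j^k$ use the down law whenever $w_j(k+1)>0$. The down law for $x$ is the up law for $1-x$. So (8) also holds with $1-x$ and $w$ in place of $x$ and $u$.

**Part 4: conclusion.** By (6) and (7), all errors together amount to at most $1/8$. Then (B4) gives $\max_ix_i(\tau_k)\ge3/4$ and $\min_ix_i(\tau_k)\le1/4$ for all $k\ge k_1$. ∎

*Proof of Theorems 6 and 7.* Scalar test systems satisfy Assumption 5 with $W(y,z)=(y-z)^2$, so statement 2 implies statement 3. Lemmas 16 and 18 show that statement 3 implies statement 1.

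To derive statement 2 from statement 1, consider a solution in a compact set along which the agents do not converge to a common point. Then $\Omega$ has more than one point. Lemma 13 gives two exposed points. Lemma 14, with small $r$, gives two functions $v$ and $v'$ such that $v_i(t)v_i'(t)=0$ for all $i$ and all large $t$. We construct one routing with
$$v(\tau_{k+1})\le P_kv(\tau_k),\qquad v'(\tau_{k+1})\le P_kv'(\tau_k)\qquad\text{for large }k. \tag{9}$$

For Theorem 7, if $v_i(\tau_{k+1})>0$, let the parent of $i$ maximize $v(\tau_k)$ on $\mathcal R_i^k$. Do the same with $v'$ if $v_i'(\tau_{k+1})>0$. In all other cases, let the parent be $i$. This forest satisfies (9) by Lemma 14(b).

For Theorem 6, take $K$ from Lemma 14(d), large enough for both functions. If $v_i(t)>0$, put $a_{ij}(t)=K$ for the first maximizer $j$ of $v(t)$ on $\mathcal N_i^k$. Do the same with $v'$ if $v_i'(t)>0$. Let all other weights be zero. At large times, both $v$ and $v'$ are subsolutions of (1). Indeed, where a coordinate is positive this is Lemma 14(d). Where it vanishes, its derivative is zero almost everywhere and the right-hand side of (1) is nonnegative. Variation of constants gives (9) for this $K$-routing.

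Now fix any $N$, take $s$ large, and let $S=\{i:v_i(\tau_s)=0\}$. Then $v'(\tau_s)$ vanishes on $S^c$. By Lemma 15, both alternatives in (3) fail for every $t>s$. This contradicts statement 1. ∎

*Proof of Theorem 8.* Nothing moves in an idle step. When infinitely many steps are active, we may therefore delete the idle ones. Statement 2 clearly implies statement 3.

**Statement 1 implies statement 2.** Along a solution in a compact set, $\max_iV(x_i)$ decreases to a limit $\lambda$. Take any sequence $k\to\infty$. Along a subsequence, the graphs and fields of the $nT$ steps starting with step $k$ are fixed, their lengths converge, and the pieces of the solution converge to a solution $\xi$. We have $\max_iV(\xi_i)\equiv\lambda$.

Start with an agent at level $\lambda$ at the final time, and apply Lemma 12 backward, one step at a time. The set of agents at its position grows in every $T$ steps until it equals $\mathcal V$. So $\xi$ is a consensus state throughout its first step. As the sequence was arbitrary, the system reaches consensus.

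**Statement 3 implies statement 1.** Suppose that statement 1 fails. The linear system (1) with unit weights satisfies Assumption 4 with $V(y)=y$. We may assume that it reaches consensus, since otherwise we are done. It then does so from every initial time, because its transition matrices are invertible. In particular, infinitely many steps are active, and we delete the idle ones.

*Part 1: a movable group.* A *run in* a graph $H$ is a string of successive graphs that are all contained in $H$. Some graph that is not strongly connected has arbitrarily long runs, and hence has such runs arbitrarily late. Let $H$ be minimal with this property. By minimality, there is $b$ such that every run in $H$ of length $b$ has union $H$.

Call a strongly connected component of $H$ a source if no edge enters it. If some agents lie outside the sources, let $B$ be the set of all these agents. Otherwise, let $B$ be a component with at least two agents; one exists because $H$ has an edge.

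In both cases $\emptyset\ne B\ne\mathcal V$, no edge of $H$ leaves $B$, and every agent of $B$ listens to another agent in $H$. Moreover, either no edge of $H$ enters $B$, or every agent of $B$ is reachable from outside $B$.

*Part 2: the system.* Let $x_i=(r_i,y_i,z_i)\in\mathbb R^3$ and, with sums over $\mathcal N_i^k$,
$$\dot r_i=\sum_j(r_j-r_i)-\sum_j\phi\big(|y_j-y_i|+|z_j-z_i|\big),$$
$$\dot y_i=\alpha_i\sum_j|z_j-z_i|,\qquad\dot z_i=\beta\sum_j(z_j-z_i).$$
Here $\alpha_i\in\{-1,0,1\}$ and $\beta\in\{0,1\}$ are constant in each step. The function $\phi$ will be chosen at the end from Lemma 17(a). The system is Lipschitz and satisfies Assumption 4 with $V=r$.

Start from $r=y=0$. There are countably many finite sequences of values of $\beta$, and each acts on $z$ by an invertible matrix. We can therefore choose $z(0)$ so that its coordinates are distinct at every switching time, whatever values are used.

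We proceed in phases $\nu=1,2,\dots$. Unless stated otherwise, $\alpha_i=\beta=0$. In phase $\nu$, first use $\beta=1$ until $n\tau_U\max_{i,j}|z_i-z_j|\le1/\nu$. Then wait for a long run in $H$, whose length is specified below. The phase ends with this run.

At the start of the run, the agents of $B$ begin a *trip*. They use $\alpha_i=\operatorname{sign}(c-y_i(\tau_k))$, where the target $c$ passes through
$$0,\ \tfrac1\nu,\ \tfrac2\nu,\ \dots,\ 1,\ \dots,\ \tfrac1\nu,\ 0 .$$
A target is completed at the first switching time when all agents of $B$ are within $1/\nu$ of it.

One step moves an agent by at most $1/\nu$, so an agent within $1/\nu$ of the target stays so. An agent farther away advances by a fixed positive amount at least once in every $b$ steps, since the $z_j$ are frozen and distinct. The number of steps in the trip thus has a bound that is known before the run is selected.

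Agents outside $B$ keep $y_i=0$, while those in $B$ come within $1/\nu$ of $1$ in phase $\nu$. So consensus fails, and $y$ and $z$ are bounded.

*Part 3: boundedness of $r$.* The equation for $r$ is linear, has stochastic transition matrices, and is forced by the terms containing $\phi$. We bound the responses to two groups of these terms separately.

The first group comes from edges that enter $B$ during a trip. If there are such edges, every agent of $B$ is reachable in $H$ from outside. The response to trip $\nu$ is supported in $B$ until its run ends. Over any $nb$ steps of the run, the transition matrix restricted to $B$ has row sums at most $1-\theta'$, with $\theta'>0$ independent of $\nu$. Since $\phi\le1$, this response is bounded independently of $\nu$. Choose the run so long that the trip is completed and the response has norm at most $2^{-\nu}$ at the end of the run. This choice does not depend on $\phi$, and the norm cannot grow afterward. The sum of these responses is therefore bounded.

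In all remaining terms, the argument of $\phi$ is $O(1/\nu)$ during phase $\nu$. The phases have finite lengths that do not depend on $\phi$. By Lemma 17(a), we can choose $\phi$ so that these terms are integrable on $[0,\infty)$. Their response is then bounded as well.

The solution stays in a compact set and does not reach consensus, so statement 3 fails. ∎

## References

[1] M. Mesbahi and M. Egerstedt. *Graph Theoretic Methods in Multiagent Networks*. Princeton University Press, 2010.

[2] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2):169–182, 2005.

[3] Z. Lin, B. Francis, and M. Maggiore. State agreement for continuous-time coupled nonlinear systems. *SIAM Journal on Control and Optimization*, 46(1):288–307, 2007.

[4] J. Thunberg and X. Hu. Convergence tools for consensus in multi-agent systems with switching topologies. arXiv:1311.5220, 2013.

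[5] J. Thunberg, X. Hu, and J. Gonçalves. Local Lyapunov functions for consensus in switching nonlinear systems. *IEEE Transactions on Automatic Control*, 62(12), 2017.

[6] G. Shi and Y. Hong. Global target aggregation and state agreement of nonlinear multi-agent systems with switching topologies. *Automatica*, 45(5):1165–1175, 2009.

[7] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. In *44th IEEE Conference on Decision and Control*, pages 2996–3000, 2005.

[8] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1), 2013.

[9] S. Martin and J. M. Hendrickx. Continuous-time consensus under non-instantaneous reciprocity. arXiv:1409.8332, 2014.

[10] B. Charron-Bost. Orientation and connectivity based criteria for asymptotic consensus. arXiv:1303.2043, 2013.

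[11] J. Lorenz. Convergence to consensus in multiagent systems and the lengths of inter-communication intervals. arXiv:1101.2926, 2011.

[12] B. Touri and A. Nedić. On backward product of stochastic matrices. *Automatica*, 48(8), 2012.

[13] S. Bolouki and R. P. Malhamé. Consensus algorithms and the decomposition-separation theorem. *IEEE Transactions on Automatic Control*, 61(9), 2016.

[14] C. Villani. *Optimal Transport: Old and New*, Chapter 10. Springer, 2009.

[15] W. Walter. *Differential and Integral Inequalities*. Springer, 1970.
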